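# Assign and Add Many: The Rank Cost of Composing Lookup with Addition in a Simplified Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

A small transformer can add two variables by looking up both values with one attention head and passing their average to a modular addition module. Exoo, Bietti and Sous identified this circuit and proposed a simplified model of it, in which the first layer is fixed and the query is additive in the operands. We determine how the head dimension must grow in that model when $k$ distinct variables are added. There are $V$ variable names and $\ell\le V$ assignments in the context. The readout is arbitrary, but it must be correct on every input under noise of order $1/k$. We assume that $V\ge k^8$, and that $\ell$ and the prime modulus are at least a large constant times $k$. For two operands, the least key-query rank is $(1+o(1))\log_2V$, whatever the context length. For $k\ge3$ operands, it is of order $k^3\log^2\ell\,\log V$. Our bounds match up to constants when $k\ge\log\log\ell$, and up to a factor $O(\log\log\ell)$ otherwise. Rank $O(k^2\log V)$ is enough to find the operands, and rank one is enough to add numerals. Composing the two skills therefore costs more than both of them together.

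## 1 Introduction

One explanation of compositional generalization is that a network reuses a module on inputs supplied by another module. Exoo, Bietti and Sous [1] give a concrete example. They train a two-layer, single-head transformer on prompts such as `a=3, b=17, a+b=?`. The first layer writes the operand names into the last token, and the second layer retrieves both values at once. An MLP then adds them, just as it adds numerals. No MLP is needed between the attention layers. Their theory attributes the lookup to an associative memory with one orthogonal direction per variable, and hence of rank $V$.

This circuit asks more of attention than retrieval does. The adder receives only a weighted average, so the weights on the operands must also be nearly equal. Otherwise $0+0+1$ can be confused with $0+1+1$. Orthogonal embeddings give equal weights automatically, but a head has room for them only when there are few variables. We therefore ask:

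> *How far can the associative memory be compressed before the adder can no longer use its output? How does the answer depend on the number of operands and the length of the context?*

We answer these questions in the simplified architecture of [1]. Throughout, the operands are distinct variables, the readout must be correct on all inputs under noise of order $1/k$, and the parameters lie in the range given in the abstract. Our contributions are the following.

- For $k\ge3$, we prove that the key-query rank is at least of order $k^3\log^2\ell\,\log V\cdot\min\{1,k/\log\log\ell\}$. The key-query weights may be arbitrarily large and need not be symmetric. The readout may be any function.
- We construct a head of rank $O(k^3\log^2\ell\,\log V)$ that uses one adder for every mixture of variables and numerals.
- We show that the case $k=2$ studied in [1] is exceptional. Its optimal rank is $(1+o(1))\log_2V$ and does not grow with the context.

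**Related work.** Sanford, Hsu and Telgarsky [2] show that one head can average $k$ specified tokens in dimension nearly linear in $k$, and Wang et al. [3] study how such a head is learned. Their queries are nonlinear functions of the selected set, which the circuit of [1] has no MLP to compute. The closest result for additive representations is by Garg, Kleinberg and Peng [4]. They show that linearly decoding $k$ active features out of $V$ needs dimension $\Omega(k^2\log(V/k)/\log k)$, and that $O(k^2\log V)$ suffices. Our lower bound exceeds their upper bound, because addition also requires balance. Like them, we build on Alon's rank bound for perturbed identity matrices [5] and discard large entries by passing to a submatrix. Our use of moments of the entries avoids the logarithmic loss in Alon's bound once $k\ge\log\log\ell$. The textbook lower bounds for restricted isometries of order $k$ and accuracy $\delta$ give $k/\delta^2$ and $k\log(V/k)$ separately [6]. We need both effects together, for matrices that need not be Gram matrices. Other work bounds the number of heads needed to retrieve several quantities [7, 8], and shows that bounded logits make attention disperse in long contexts [9]. Our two-operand result adapts the work on acute sets of Danzer and Grünbaum [10] and of Gerencsér and Harangi [11].

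## 2 Background

We recall the mechanism and the two existence theorems that we use. Logarithms are natural unless a base is shown.

**Associative memories and head dimension.** An induction head [12] retrieves a value by matching the name stored with it against a name in the query. The matching can be written as a sum of outer products in the merged key-query matrix $W$ [13]. A head of dimension $d$ realizes exactly the matrices $W$ of rank at most $d$, so we measure a head by its rank.

**Restricted isometries.** For $1\le s\le V$ and $0<\delta<1$, there are vectors $u_1,\dots,u_V\in\mathbb R^D$, with $D=O(\delta^{-2}s\log(eV/s))$, such that the Gram matrix of any $s$ of them is within $\delta$ of the identity in operator norm [6, Chapter 9].

**Acute sets.** For every $D\ge2$, there are $2^{D-1}+1$ points in $\mathbb R^D$ such that any three of them form an acute triangle [11, Theorem 1].

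## 3 Setup

**Data.** There are $V$ variables, and numbers lie in $\mathbb Z_N$. A *layout* consists of distinct variables $v_1,\dots,v_\ell$ and a tuple $o=(o_1,\dots,o_k)$ of distinct *operands* among them. The other assigned variables are *distractors*. A *sequence* is a layout together with a value $n_t\in\mathbb Z_N$ for each $v_t$. Values may repeat. The label is the sum of the operands' values modulo $N$.

**Model.** We use the model of [1, Appendix C], extended to $k$ variable operands. The first layer has already copied each name onto its value and averaged the operand names into the last token. With $T=\ell+k+1$, the second layer receives

$$
\begin{aligned}
\xi_t&=p_t+e_{n_t}+\Phi e_{v_t} &&(1\le t\le\ell),\\
\xi_{\ell+i}&=p_{\ell+i}+e_{o_i} &&(1\le i\le k),\\
\xi_T&=p_T+\frac1k\sum_{i=1}^k\Phi e_{o_i}.
\end{aligned}
$$

The vectors $p_t,e_n,e_v,\Phi e_v$ are orthonormal. The head outputs

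$$
\psi=\sum_{t=1}^T\sigma_t\xi_t,\qquad \sigma=\operatorname{softmax}\big((\xi_t^\top W\xi_T)_{t\le T}\big).
$$

The output-value matrix is an isometry in [1], and we absorb it into the readout.

Our construction for $k\ge3$ also handles numeral operands. A numeral $n$ in slot $i$ has token $p_{\ell+i}+e_n$ and contributes nothing to $\xi_T$.

**Readout.** We say that $W$ *solves the task with margin $\gamma$* if there is a function $F$ such that, for every sequence, $F(\psi')$ equals the label whenever $\|\psi'-\psi\|_2\le\gamma/k$.

The scale $1/k$ comes from the ideal head, which gives each operand weight $1/k$. Changing one operand moves its output by $\sqrt2/k$. A constant margin thus asks for a constant fraction of the ideal head's noise tolerance.

We fix $\gamma\in(0,1/4]$ and write $d_k(\ell,V)$ for the least rank of a matrix that solves the task with margin $\gamma$. The constants $c,C>0$ below depend only on $\gamma$.

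## 4 Rank Results

**Three or more operands.** This is our main result.

**Theorem 4.1.** *Let $k\ge3$, let $N\ge Ck$ be prime, and suppose that $Ck\le\ell\le V$ and $V\ge k^8$. Then*

$$
c\,k^3\log^2\ell\,\log V\cdot\min\Big\{1,\frac{k}{\log\log\ell}\Big\}\ \le\ d_k(\ell,V)\ \le\ C\,k^3\log^2\ell\,\log V .
$$

*The head and readout that give the upper bound remain correct when any of the operands are numerals.*

**Two operands.** Here the context length plays no role.

**Theorem 4.2.** *Let $N\ge C$ be prime and $C\le\ell\le V$. Then*

$$
\log_2V-\log_2\log_2V-C\ \le\ d_2(\ell,V)\ \le\ \lceil\log_2V\rceil+2 .
$$

For example, when every variable is assigned, a third operand raises the rank from about $\log_2V$ to at least $c\log^3V/\log\log V$.

**The remaining gap.** For $k<\log\log\ell$, the bounds in Theorem 4.1 differ by a factor of order $(\log\log\ell)/k$, which we have not removed. Let $R(n,\epsilon)$ be the least rank of a square matrix of size at least $n$ with unit diagonal and off-diagonal entries in $[-\epsilon,\epsilon]$. In the range of Theorem 4.1, our proofs also give

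$$
R\big(\sqrt V/11,\ C/\log\ell\big)\ \le\ d_3(\ell,V)\ \le\ R\big(V,\ c/\log\ell\big)+1. \tag{1}
$$

So for $k=3$, the gap is the classical factor $\log(1/\epsilon)$ between Alon's lower bound on $R$ and the random construction [5].

## 5 Mechanisms and Compositionality

This section explains where the cost arises. The constructions are verified in Appendix A.

### 5.1 Why two operands are special

Give variable $v$ a vector $u_v$. On the query $x+y$, let its assignment have score proportional to

$$
\langle u_v,u_x+u_y\rangle-\|u_v\|^2=\langle u_x,u_y\rangle-\langle u_x-u_v,\,u_y-u_v\rangle. \tag{2}
$$

The two operands tie exactly, because each interferes with the other by the same amount. If the vectors form an acute set, every distractor scores less. Scaling up the scores then suppresses any number of distractors and preserves the tie.

A third operand $z$ adds $\langle u_x-u_y,u_z\rangle$ to the difference between the scores of $x$ and $y$. The scaling that suppresses the distractors now amplifies this difference too.

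### 5.2 The cost of composition

Each skill is cheaper in isolation. To add numerals, a rank-one head can attend uniformly to the operand positions. To score all $k$ operand variables above all distractors, unit vectors with pairwise inner products below $1/(2k)$ in absolute value suffice. These exist in dimension $O(k^2\log V)$ [4].

The cost also disappears if the query may be a nonlinear function of the operands, as a first-layer MLP would allow. Identify the variables with integers and give $v$ the score $-\beta\prod_i(v-o_i)^2$, for large $\beta$. This is the moment-curve construction used in [2]. It needs rank $2k+1$, plus one to suppress tokens that carry no number. Theorem 4.1 thus measures the price of omitting that MLP.

### 5.3 The role of the assumptions

Some margin is needed for any such lower bound. A rank-one head can give assignment $t$ the score $n_t+Nt$, and an exact readout can then recover all names and values from the coordinates of $\psi$.

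It also matters that all operand tuples are handled. Split the variables evenly into $\lceil k^2/\epsilon\rceil$ groups, and give each group distinct unit vectors in its own plane. Operands from different groups do not interfere. With large weights, rank $O(k^2/\epsilon)$ therefore handles a $1-\epsilon$ fraction of the tuples at every context length. Accuracy on random operands can miss the obstruction in Theorem 4.1.

## 6 Theoretical Insights on the Lower Bound

We do not assume that a successful head is balanced. The first step is to derive this from correctness.

**Theorem 6.1 (Informal).** *Under the assumptions of Theorem 4.1, in every solution most operands have scores within $O(1/k)$ of each other, and most distractors score lower by $\Omega(\log\ell)$.*

Now hold about two thirds of the operands fixed and resample the rest. The difference between two fixed operands' scores changes by a sum of about $k/3$ independent interference terms. Balance forces this sum to be $O(1/k)$, except with probability $V^{-\Omega(1)}$.

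As a guide, suppose that the terms were Gaussian. In rank $d$, a signal of size $\log\ell$ brings interference of size $\log\ell/\sqrt d$ per term. We would then need

$$
\frac{\log\ell}{\sqrt d}\cdot\sqrt k\cdot\sqrt{\log V}\ \lesssim\ \frac1k,
$$

which is the rate in Theorem 4.1. The proof cannot assume Gaussian behavior. It instead converts the tail bound on the sum into moment bounds on its terms, and converts those into a rank bound. Appendix B gives the formal statements and proofs.

## 7 Conclusion

In the simplified assign-and-add circuit, the associative memory for two operands can be compressed to about $\log_2V$ dimensions. With three or more distinct operands, robust correctness on all inputs requires a rank that grows with the context. In the range we study, this rank is of order $k^3\log^2\ell\,\log V$, up to a factor $\log\log\ell$ for very small $k$.

Our results concern representation by one head with a fixed first layer, and they do not address training. The constants are large, so the bounds say nothing about the twelve-variable experiment of [1]. It would be interesting to know whether gradient descent reaches these ranks, and how the answer changes for margins that shrink with $k$.

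## Appendix A: Constructions

Both constructions use the readout

$$
F(\psi)=\sum_{n\in\mathbb Z_N}n\cdot\operatorname{round}\big(k\langle\psi,e_n\rangle\big)\pmod N .
$$

Call the $k$ tokens that carry the operands' values the *targets*. Suppose that $k\sigma$ is within $0.08$, in $\ell_1$ norm, of the indicator vector of the targets. Then $k\langle\psi,e_n\rangle$ is within $0.08$ of the number of operands with value $n$. Since $0.08+1/4<1/2$, the readout is correct with margin $1/4$.

**Proof of the upper bound in Theorem 4.1.** Put $\beta=2\log(100\ell)$ and $\delta=1/(100k\beta)$. Take restricted isometry vectors $u_v\in\mathbb R^D$ of order $k+1$ and accuracy $\delta$, so that $D=O(k^3\log^2\ell\log V)$. Define

$$
W=k\beta\sum_{v,x}\langle u_v,u_x\rangle\,\Phi e_v(\Phi e_x)^\top+\Big(\beta\sum_{i=1}^kp_{\ell+i}+B\sum_ne_n\Big)p_T^\top .
$$

This matrix has rank at most $D+1$. Let $S$ be the set of variable operands, so $|S|\le k$. The scores are as follows.

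- A numeral operand has score $B+\beta$.
- The assignment of $x\in S$ has score $B+\beta(1+\epsilon_x)$, where $\sum_{x\in S}\epsilon_x^2\le\delta^2k$. Hence $\sum_{x\in S}|\beta\epsilon_x|\le\beta\delta k=0.01$.
- Every other assignment has score at most $B+\beta\delta\sqrt k\le B+\beta/2$.
- The remaining tokens carry no number, and their scores do not depend on $B$.

Divide the exponentiated scores by $e^{B+\beta}$. The targets then deviate from $1$ by at most $0.02$ in total. The distractors contribute at most $\ell e^{-\beta/2}=0.01$. For large $B$, the remaining tokens contribute at most $0.01$.

The resulting vector is within $0.04$ of the indicator of the targets. Rescaling it to have sum $k$ moves it by at most another $0.04$. ∎

**Proof of the upper bound in Theorem 4.2.** Take an acute set $\{u_v\}$ of size $V$ in dimension $D=\lceil\log_2V\rceil+1$, and put

$$
W=2\beta\sum_{v,x}\langle u_v,u_x\rangle\,\Phi e_v(\Phi e_x)^\top+\Big(B\sum_ne_n-\beta\sum_v\|u_v\|^2\Phi e_v\Big)p_T^\top .
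$$

The rank is at most $D+1$. The assignment of $v$ has score $B$ plus $\beta$ times the quantity in (2). So the targets tie, and every distractor scores strictly less. Taking $\beta$ large, and then $B$ large, gives the required attention pattern on all of the finitely many sequences. ∎

## Appendix B: Theoretical Analysis of the Rank

Let $W$ have rank $d$ and solve the task with margin $\gamma$. We use only two facts. Each embedding has norm at most $1$, so each token has norm at most $3$. Also, two sequences with the same layout and different labels satisfy

$$
\|\psi-\psi'\|_2>2\gamma/k. \tag{3}
$$

The lower bounds therefore hold for non-orthogonal embeddings, and for readouts that are told the layout or receive $\xi_T$ through a residual connection. We also allow the more general query $\xi_T=p_T+\frac1k\sum_i\phi_i(o_i)$, where each $\phi_i$ is any map into the unit ball.

For an operand tuple $o$, the score of assignment $t$ splits as $\alpha_o(t)+g_o(n_t)+s_o(v_t)$, with one term for each summand of $\xi_t$. Here

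$$
s_o(v)=b(v)+\sum_{i=1}^kK_i(v,o_i),\qquad K_i(v,x)=\tfrac1k(\Phi e_v)^\top W\phi_i(x),
$$

and $b(v)=(\Phi e_v)^\top Wp_T$. Each $K_i$ has rank at most $d$. The scores of the other tokens do not depend on the values.

### B.1 Correctness forces balance

Put $\rho=\gamma/(2k)$.

**Lemma B.1 (Separation).** *Let $k\ge2$ and let $N\ge Ck$ be prime. For each layout there are positive weights*

$$
w_{v_t}\propto\exp\big(\alpha_o(t)+s_o(v_t)\big),
$$

*with total at most $1$, that have the following property. If two sets $J,J'$ of assigned variables contain different numbers of operands, then their total weights satisfy $|w(J)-w(J')|>\rho$. In particular, every operand has weight greater than $\rho$.*

*Proof.* We first find two numbers that attract almost the same attention. Let $a^*$ maximize $g_o$, and put $\theta_n=e^{g_o(n)-g_o(a^*)}$. When all values equal $a^*$, some operand's assignment receives attention at most $1/k$. If we change its value to $n$, it receives at most $2\theta_n/k$.

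The output is then within $12\theta_n/k$ of the output obtained by deleting this token, which does not depend on $n$. Different choices of $n$ give different labels. So (3) implies $\theta_n+\theta_{n'}>\gamma/6$ for $n\ne n'$, and at most one number has $\theta_n\le\gamma/12$. By the pigeonhole principle, there are $a\ne a'$ with

$$
|g_o(a)-g_o(a')|\le\zeta:=\frac{\log(12/\gamma)}{N-2}\le\frac{\gamma}{12k}.
$$

Let $w$ be the attention on the assignments, and $\psi_0$ the output, when all values equal $a$. Now change the values in $J$ to $a'$. Every attention weight changes by a factor in $[e^{-\zeta},e^\zeta]$, so the attention vector moves by at most $2\zeta$ in $\ell_1$ norm. The new output is therefore within $6\zeta\le\gamma/(2k)$ of

$$
\psi_0+w(J)(e_{a'}-e_a).
$$

If $J$ contains $j$ operands, the label is $ka+j(a'-a)$. These labels are distinct for $0\le j\le k$, because $N>k$ is prime. Thus (3) gives $2|w(J)-w(J')|+\gamma/k>2\gamma/k$. The last claim follows by comparing a single operand with the empty set. ∎

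We record one consequence. Let $x$ be an operand of $o$, and let $A$ be any set of $\ell$ variables containing the operands. Choose a layout on $A$ that puts $x$ at a position minimizing $\alpha_o$. In that layout,

$$
e^{s_o(v)-s_o(x)}\le\frac{w_v}{w_x}\le\frac{w_v}{\rho}\quad(v\in A),\qquad\text{so}\qquad\sum_{v\in A}e^{s_o(v)-s_o(x)}\le\frac1\rho. \tag{4}
$$

For the rest of this appendix, assume the hypotheses of Theorem 4.1. Put $C_1=72(144/\gamma)^2$.

**Lemma B.2 (Balance).** *In every layout, one can discard at most $k/24$ operands so that any two remaining operands satisfy $|\log w_x-\log w_y|\le C_1/k$.*

*Proof.* Call an operand *light* if its weight is at most $H=72/k$. At most $k/72$ operands are not light. Put $j=\lfloor k/72\rfloor+1$, which is less than the number of light operands. Let $t$ be the sum of the $j$ smallest light weights.

For any ordering of the light operands, consider the longest prefix of weight at most $t$. Its weight lies in $(t-H,t]$. Its length is $j$ for the increasing order, and some $j'\le j$ for the decreasing order.

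An adjacent transposition changes only one prefix sum, so it changes this length by at most one. Hence every length from $j'$ to $j$ occurs for some ordering. By Lemma B.1, the weights of the corresponding prefixes are more than $\rho$ apart. Thus $j-j'\le H/\rho$.

It follows that the $j$ largest light weights sum to at most $t+H^2/\rho$. So the $j$th largest exceeds the $j$th smallest by at most $H^2/(\rho j)$.

Discard the operands that are not light, and the $j-1$ largest and $j-1$ smallest light operands. This discards at most $3k/72$ operands. The remaining weights all exceed $\rho$, so their logarithms differ by at most $H^2/(\rho^2j)\le C_1/k$. ∎

### B.2 From attention patterns to matrices

Put $h=\lfloor k/3\rfloor\ge k/5$ and $m=k-2h\ge k/3$. Put $\tau=2C_1/k$ and $G=\frac12\log\ell$. Define

$$
\Delta_i(x,y;z,z')=K_i(x,z)-K_i(y,z)-K_i(x,z')+K_i(y,z').
$$

This is the change in $s_o(x)-s_o(y)$ when operand $i$ changes from $z'$ to $z$. In the statements below, $x,y,z_1,\dots,z_m,z_1',\dots,z_m'$ are independent uniformly random variable names.

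**Lemma B.3 (Small sums).**

$$
\Pr\Big[\Big|\sum_{i=1}^m\Delta_i(x,y;z_i,z_i')\Big|>\tau\Big]\le\frac1{40\sqrt V}. \tag{5}
$$

*Proof.* Fix tuples $z$ and $z'$, each without repeated entries. Call a pair $\{x,y\}$ *bad* if the sum in (5) exceeds $\tau$ in absolute value. The sum is antisymmetric in $x,y$, so this is well defined and forces $x\ne y$.

Suppose that there are $h$ disjoint bad pairs $\{x_j,y_j\}$ avoiding the entries of $z$ and $z'$. Form the operand tuples

$$
o=(z,x_1,y_1,\dots,x_h,y_h),\qquad o'=(z',x_1,y_1,\dots,x_h,y_h).
$$

For each tuple, take any layout, and also the layout obtained by exchanging the assignment positions of $x_j$ and $y_j$ for every $j$. Across these four layouts, Lemma B.2 discards at most $k/6<h$ variables. Some pair $\{x_j,y_j\}$ therefore survives in all four.

Let $t,t'$ be its assignment positions in the layouts for $o$. For both choices of sign,

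$$
\big|s_o(x_j)-s_o(y_j)\pm(\alpha_o(t)-\alpha_o(t'))\big|\le C_1/k .
$$

Hence $|s_o(x_j)-s_o(y_j)|\le C_1/k$, and the same holds for $o'$. Subtracting shows that the pair is not bad, a contradiction.

Now take a maximal family of disjoint bad pairs avoiding $z$ and $z'$. Its variables, together with those of $z$ and $z'$, form a set of size at most $2h+2m\le2k$ that meets every bad pair. A random pair is thus bad with probability at most $4k/V$.

The probability of a repeated entry within $z$ or within $z'$ is at most $k^2/V$. The total is at most $3k^2/V\le3V^{-3/4}$. This proves (5) when $C$ is large, since $V\ge Ck$. ∎

**Lemma B.4 (Large diagonal).** *For every $i\le m$,*

$$
\Pr\big[\Delta_i(x,y;x,z_i')\ge G\big]\ge0.9. \tag{6}
$$

*Proof.* In any layout, the distractors of weight at most $\rho$ have total weight at most $1/k$. Otherwise, by adding them one at a time, we could come within $\rho$ of the weight of the lightest operand. This would contradict Lemma B.1.

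At most $1/\rho$ distractors have weight above $\rho$. So, for large $C$, the number of distractors with weight above $100/(k(\ell-k))$ is at most

$$
\frac1\rho+\frac{\ell-k}{100}\le\frac{\ell-k}{50}.
$$

Fix $o$ and one of its operands $y$. By the first inequality in (4), in any set of $\ell-k$ non-operands, at least 98% of the variables $x$ satisfy

$$
e^{s_o(x)-s_o(y)}\le\frac{200}{\gamma(\ell-k)}. \tag{7}
$$

Averaging over such sets shows that at least 98% of all non-operands satisfy (7).

Now draw a uniform operand tuple $o$, a uniform non-operand $x$, and a uniform slot $j\ne i$. Put $y=o_j$ and $z'=o_i$. Then $(x,y,z')$ is a uniform triple of distinct variables. Let $o'$ be $o$ with operand $i$ replaced by $x$. By the second inequality in (4) and Markov's inequality over $j$, with probability at least $0.98$,

$$
e^{s_{o'}(y)-s_{o'}(x)}\le\frac{50}{\rho(k-1)}\le\frac{150}{\gamma}. \tag{8}
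$$

When (7) and (8) both hold, and $C$ is large,

$$
\Delta_i(x,y;x,z')=[s_{o'}(x)-s_{o'}(y)]-[s_o(x)-s_o(y)]\ge\log\frac{\gamma^2(\ell-k)}{30000}\ge G .
$$

This happens with probability at least $0.96$. Three independent variables are distinct with probability at least $1-3/V$, so (6) follows. ∎

### B.3 From tail bounds to rank

The next lemma uses the first-passage argument of Hoffmann-Jørgensen [14]. We also use Lévy's inequality: the partial sums $S_j$ of $m$ independent symmetric random variables satisfy $\Pr[\max_jS_j>\tau]\le2\Pr[S_m>\tau]$.

**Lemma B.5.** *Let $X_1,\dots,X_m$ be independent and symmetric, and let $L,\tau>0$. Suppose that*

$$
\Pr\Big[\Big|\sum_iX_i\Big|>\tau\Big]\le\eta:=e^{-2L}/4 .
$$

*Put $Y_i=X_i\mathbf 1\{|X_i|\le\tau\}$. Then $\Pr[|X_i|>\tau]\le2\eta$ for every $i$, and*

$$
\prod_{i=1}^m\mathbb E\cosh(LY_i/\tau)\le2e^L .
$$

*Proof.* The variable $X_i$ is the average of $\sum_jX_j$ and $X_i-\sum_{j\ne i}X_j$, which have the same law. This gives the first claim.

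Similarly, $\sum_iY_i$ is the average of $\sum_iX_i$ and $\sum_i(2Y_i-X_i)$, which have the same law. So $\Pr[|\sum_iY_i|>\tau]\le2\eta$. By symmetry and Lévy's inequality, some partial sum of the $Y_i$ exceeds $\tau$ with probability at most $2\eta$.

Let $Z=\mathbb E\exp(L\sum_iY_i/\tau)$. It is finite and equals the product in the statement. Each factor is at least $1$, so the product over any subset of the indices is at most $Z$.

If no partial sum exceeds $\tau$, the exponential is at most $e^L$. Otherwise, the first partial sum to exceed $\tau$ is at most $2\tau$, and the later terms are independent of the earlier ones. Hence

$$
Z\le e^L+2\eta\,e^{2L}Z=e^L+Z/2,
$$

which gives $Z\le2e^L$. ∎

**Theorem B.6 (Rank bound).** *Let $V\ge100$, $m\ge1$ and $G,\tau>0$. Let $K_1,\dots,K_m$ be any real $V\times V$ matrices of rank at most $d$ that satisfy (5) and (6). Put*

$$
L=\tfrac14\log V,\qquad M=\lfloor\sqrt V/5\rfloor,\qquad Q=m\min\{m,L\}\Big(\frac{G}{4e^{10}\tau}\Big)^2 .
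$$

*If $Q\ge120$, then $d\ge rQ/120$ for every integer $r$ with $1\le r\le\lceil L/m\rceil$ and $Q^r\le M$.*

*Proof.* Put $\eta=e^{-2L}/4=1/(4\sqrt V)$ and $\nu=G/\sqrt Q$.

*Step 1: moments of one term.* Given $x$ and $y$, the variables $X_i=\Delta_i(x,y;z_i,z_i')$ are independent. They are symmetric, because exchanging $z_i$ and $z_i'$ changes the sign. By (5) and Markov's inequality, the hypothesis of Lemma B.5 holds for at least 90% of the pairs $(x,y)$.

For such a pair, the nonnegative numbers $\log\mathbb E\cosh(LY_i/\tau)$ sum to at most $L+\log2\le2L$. So at least 90% of the indices $i$ satisfy

$$
\Pr[|X_i|>\tau]\le2\eta,\qquad\mathbb E\cosh(LY_i/\tau)\le e^{20L/m}. \tag{9}
$$

Call $(i,x,y)$ *regular* if (9) holds. A uniform triple is regular with probability at least $0.8$. We claim that every regular triple satisfies

$$
\mathbb EY_i^{2r}\le\nu^{2r}. \tag{10}
$$

If $m\ge L$, then $r=1$. Using $\cosh t\ge1+t^2/2$, we get

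$$
\mathbb EY_i^2\le\frac{2\tau^2}{L^2}\big(e^{20L/m}-1\big)\le\frac{2e^{20}\tau^2}{mL}\le\nu^2 .
$$

If $m<L$, put $r_0=\lceil L/m\rceil\le2L/m$. Using $\cosh t\ge t^{2r_0}/(2r_0)!$, we get

$$
\|Y_i\|_{2r}\le\|Y_i\|_{2r_0}\le\frac\tau L\cdot2r_0e^{10}\le\frac{4e^{10}\tau}{m}=\nu .
$$

This proves (10).

*Step 2: a matrix with a large diagonal.* Draw $i\in[m]$ and variables $y,z',x_1,\dots,x_M$ independently and uniformly. Define

$$
\Gamma_{ab}=\Delta_i(x_a,y;x_b,z')\qquad(1\le a,b\le M).
$$

This matrix is obtained from $K_i$ by taking differences of rows and of columns, so it has rank at most $d$. Keep the index $a$ if all of the following hold:

1. The triple $(i,x_a,y)$ is regular.
2. $\Gamma_{aa}\ge G$.
3. $|\Gamma_{ab}|\le\tau$ for all $b\ne a$.
4. $\sum_{b\ne a}\Gamma_{ab}^{2r}\,\mathbf 1\{|\Gamma_{ab}|\le\tau\}\le10M\nu^{2r}$.

Condition 1 fails with probability at most $0.2$. Condition 2 fails with probability at most $0.1$, by (6). Given a regular triple $(i,x_a,y)$, each $\Gamma_{ab}$ with $b\ne a$ has the law of $X_i$. So condition 3 then fails with probability at most $2\eta M\le0.1$. Condition 4 then fails with probability at most $0.1$, by (10) and Markov's inequality.

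Each index is therefore kept with probability at least $1/2$. Fix an outcome with $M'\ge M/2$ kept indices. Restrict $\Gamma$ to them and divide each row by its diagonal entry. The resulting matrix $A$ has rank at most $d$, and

$$
A_{aa}=1,\qquad |A_{ab}|\le\tau/G\quad(b\ne a),\qquad\sum_{b\ne a}A_{ab}^{2r}\le10MQ^{-r}. \tag{11}
$$

*Step 3: entrywise powers.* Following Alon [5], let $A^{\circ r}$ be the entrywise $r$th power of $A$. Its rank is at most $\binom{d+r-1}{r}$, the number of monomials of degree $r$ in $d$ variables.

Every real square matrix $E$ satisfies $(\operatorname{tr}E)^2\le\operatorname{rank}(E)\,\|E\|_F^2$, since $|\operatorname{tr}E|$ is at most the sum of the singular values. By (11) and $Q^r\le M$,

$$
\Big(\frac{e(d+r)}r\Big)^r\ge\operatorname{rank}(A^{\circ r})\ge\frac{M'}{1+10MQ^{-r}}\ge\frac{Q^r}{22}.
$$

Taking $r$th roots gives $d/r\ge Q/(22e)-1\ge Q/120$. ∎

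**Proof of the lower bound in Theorem 4.1.** Lemmas B.3 and B.4 give (5) and (6). In Theorem B.6 we then have

$$
Q=c_1k^2m\min\{m,L\}\log^2\ell,\qquad c_1=(16e^{10}C_1)^{-2}<1 .
$$

For large $C$ we have $Q\ge120$, and also $Q\le k^3\log^3V\le V^{3/8}\log^3V\le M$. We may therefore take

$$
r=\min\Big\{\Big\lceil\frac Lm\Big\rceil,\ \Big\lfloor\frac{\log M}{\log Q}\Big\rfloor\Big\}\ge1 .
$$

If $r=\lceil L/m\rceil$, then $r\min\{m,L\}\ge L$. Since $m\ge k/3$, this gives $d\ge c\,k^3\log^2\ell\log V$.

Otherwise $\lceil L/m\rceil\ge2$, so $m<L$. Then $Q$ lies between $(c_1/9)k^4\log^2\ell$ and $k^4\log^2\ell$, and $r\ge\log M/(2\log Q)$. Hence

$$
d\ge c\,\frac{k^4\log^2\ell\,\log V}{\log k+\log\log\ell}\ge\frac c2\,k^3\log^2\ell\,\log V\cdot\min\Big\{1,\frac k{\log\log\ell}\Big\}.
$$

This proves the bound in both cases. ∎

**Proof of (1).** The matrix in (11) has size at least $M/2\ge\sqrt V/11$, which gives the lower bound. For the upper bound, take a matrix with unit diagonal and off-diagonal entries at most $\delta/k$ in absolute value, with $\delta$ as in Appendix A. Its principal submatrices of size $k+1$ are within $\delta$ of the identity in operator norm. It can replace the Gram matrix in the first construction of Appendix A, which does not use symmetry. ∎

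## Appendix C: The Lower Bound for Two Operands

We adapt the volume argument of Danzer and Grünbaum [10], replacing their disjoint copies of a convex hull by copies with bounded overlap.

**Proof of the lower bound in Theorem 4.2.** Here $\rho=\gamma/4$. Factoring $W$ through $\mathbb R^d$, write

$$
s_{(x,y)}(v)=\langle\kappa_v,\ f_0+f_1(x)+f_2(y)\rangle .
$$

For $q\in\mathbb R^d$, let $\mathcal T(q,x)=\{v:\langle\kappa_v-\kappa_x,q\rangle\ge0\}$ be the set of variables that score at least as high as $x$. If $q$ is a convex combination of several points, then $\mathcal T(q,x)$ lies in the union of their sets.

Suppose that $q$ is the query of a tuple containing $x$. Then $|\mathcal T(q,x)|\le1/\rho$. Otherwise, since $\ell\ge1/\rho+3$, we could include more than $1/\rho$ of these variables in the set $A$ of (4), a contradiction.

Put $q_x=(f_0+f_1(x)+f_2(x))/2$. For $x\ne y$, the point $q_x+q_y$ is the average of the queries for $(x,y)$ and $(y,x)$. So $|\mathcal T(q_x+q_y,x)|\le2/\rho$.

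Let $P$ be the convex hull of all the points $q_y$, and let $P_x$ be the convex hull of those with $y\ne x$. By Carathéodory's theorem,

$$
|\mathcal T(q,x)|\le2(d+1)/\rho\qquad\text{for every }q\in q_x+P_x .
$$

Any point $q$ therefore lies in at most $2(d+1)/\rho$ of the sets $q_x+P_x$. Indeed, among the indices of the sets containing $q$, take $x$ minimizing $\langle\kappa_x,q\rangle$. All of these indices then belong to $\mathcal T(q,x)$.

Each set $q_x+P_x$ lies in $2P$. By Carathéodory's theorem again, each point of $P$ belongs to $P_x$ for all but at most $d+1$ indices $x$. Measuring volume in the dimension of $P$, we obtain

$$
(V-d-1)\operatorname{vol}(P)\le\sum_x\operatorname{vol}(P_x)\le\frac{2(d+1)}\rho\,2^d\operatorname{vol}(P).
$$

Thus $V\le9(d+1)2^d/\gamma$. If $d\ge\log_2V$, the claim is immediate. Otherwise, taking logarithms gives $d\ge\log_2V-\log_2\log_2V-C$. ∎
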